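# A Short Proof of the Tight Bounds on the Modified Bethe Permanent of a 3 × 3 Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vatedka and Vontobel showed that the permanent of a nonnegative 3 × 3 matrix lies between its modified Bethe permanent and twice that quantity, and that both bounds are tight. Their argument passes through the sum-product algorithm, the convexity of the Bethe free energy function, and an explicit eigenvalue computation. We give a proof that needs none of these. After a scaling of the rows, the inequality of arithmetic and geometric means shows that the modified Bethe permanent of a positive matrix is max{1, c, d}, where c and d are the weights of the two 3-cycles. The permanent is then 1 + c + d − cd with cd ≤ 1, and the bounds follow at once. Zero entries are handled by a limit.**

## I. INTRODUCTION

The permanent of an $n\times n$ matrix $\Theta=(\theta_{ij})$ is

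$$\operatorname{perm}(\Theta):=\sum_{\sigma\in S_n}\prod_{i=1}^n\theta_{i\sigma(i)}.$$

All matrices $\Theta$ in this paper are nonnegative. Even for 0/1 matrices, exact evaluation is #P-complete [1], so one looks for approximations. A well-studied one is the Bethe permanent [2], obtained by minimizing the Bethe free energy function [3] of a normal factor graph (NFG) with partition sum $\operatorname{perm}(\Theta)$. Gurvits [4] proved that it never exceeds the permanent, and Anari and Rezaei [5] proved that it falls short by a factor of at most $2^{n/2}$.

Vatedka and Vontobel [6] introduced an NFG $\mathsf N_{\rm MB}(\Theta)$ in which the entries $\theta_{ij}$ and $\theta_{ji}$ share a function node. Its Bethe approximation is the modified Bethe permanent $\operatorname{perm}_{\rm MB}(\Theta)$, and the error is measured by

$$\eta_{\rm MB}(\Theta):=\frac1n\log_2\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_{\rm MB}(\Theta)}.$$

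Their main result [6, Prop. 3] is the following.

**Theorem 1** (Vatedka and Vontobel)**.** *Let $\Theta$ be a nonnegative $3\times3$ matrix with $\operatorname{perm}(\Theta)>0$. Then $0\le\eta_{\rm MB}(\Theta)\le 1/3$, that is,*

$$\operatorname{perm}_{\rm MB}(\Theta)\le\operatorname{perm}(\Theta)\le2\operatorname{perm}_{\rm MB}(\Theta).\tag{1}$$

*Both bounds are attained.*

The proof outlined in [6] analyzes the sum-product algorithm (SPA) using Weiss's results on single-cycle graphs [7] and Perron–Frobenius theory for a reducible $4\times4$ matrix. Together with the convexity of the free energy, this identifies $\operatorname{perm}_{\rm MB}(\Theta)$ as an eigenvalue, which is then computed and compared with the permanent. The details are deferred to an extended version that we have not seen, so our comparison is with this outline.

We work directly from the definition and make three observations.

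- Scaling a row multiplies $\operatorname{perm}$ and $\operatorname{perm}_{\rm MB}$ by the same factor. For a positive matrix we may therefore assume that $\theta_{ii}+\theta_{i,i+1}\theta_{i+1,i}=1$ for all $i$, with indices modulo 3.
- Under this normalization, the inequality of arithmetic and geometric means (AM–GM) solves the minimization problem.
- Under the same normalization, the permanent is a weighted average of two numbers, from which (1) can be read off.

Apart from AM–GM, the proof uses only the intermediate value theorem and compactness.

Several underlying ideas are known. The splitting of the Bethe entropy into conditional entropies, which lies behind Lemma 1, is used in [6] to prove convexity. The link between single-cycle models and Perron eigenvalues appears in [7], [8, Sec. 4.4], and [9, Prop. 3]. Our normalization adapts the classical device of rescaling a nonnegative matrix to a stochastic one, which underlies the entropy characterization of the spectral radius. See [10] for that characterization and for the standard perturbation by an all-ones array. What we add is the observation that here the rescaling can be performed on the rows of $\Theta$ itself, where it simplifies both sides of (1) at once.

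Section II writes out the definition of $\operatorname{perm}_{\rm MB}$ for $n=3$, and Section III proves Theorem 1. Section IV, which the proof does not use, revisits the other statements of [6] for $n=3$.

## II. THE MODIFIED NFG FOR $n=3$

From now on indices are taken modulo 3. Put

$$y_i:=\theta_{i,i+1}\theta_{i+1,i},\qquad c:=\theta_{12}\theta_{23}\theta_{31},\qquad d:=\theta_{21}\theta_{32}\theta_{13}.$$

Then $cd=y_1y_2y_3$ and

$$\operatorname{perm}(\Theta)=\theta_{11}\theta_{22}\theta_{33}+\sum_i y_i\theta_{i+2,i+2}+c+d.\tag{2}$$

### A. Definition of the Modified Bethe Permanent

The NFG $\mathsf N_{\rm MB}(\Theta)$ is a cycle through nodes $w_1,w_2,w_3$, with one further node between $w_i$ and $w_{i+1}$ for each $i$. Both edges at this further node carry the same variable $a_i\in\{00,11,10,01\}$. Its first bit indicates that $\sigma(i)=i+1$, and its second that $\sigma(i+1)=i$. (Relative to [6], we have only swapped the two bits belonging to the pair $\{1,3\}$.) The node has weights

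$$g_i(00)=1,\quad g_i(11)=y_i,\quad g_i(10)=\theta_{i,i+1},\quad g_i(01)=\theta_{i+1,i}.$$

The local function $f_i(a_{i-1},a_i)$ of $w_i$ vanishes outside the five pairs below. The last row of the table is explained in Section II-B.

| $(a_{i-1},a_i)$ | $(00,00)$ | $(00,11)$ | $(11,00)$ | $(10,10)$ | $(01,01)$ |
|---|---|---|---|---|---|
| $f_i$ | $\theta_{ii}$ | $1$ | $1$ | $1$ | $1$ |
| $b_i$ | $x_i$ | $t_i$ | $t_{i-1}$ | $p$ | $q$ |

A point $b$ of the local marginal polytope $\mathcal B$ consists of probability distributions $b_1,b_2,b_3$ on these five pairs such that, for each $i$, the distributions $b_i$ and $b_{i+1}$ give $a_i$ the same marginal $\beta_i$.

The Bethe free energy function [3] has a term $\sum b_i\ln(b_i/f_i)$ for $w_i$, a term $\sum\beta_i\ln(\beta_i/g_i)$ for the next node, and a term $-\sum\beta_i\ln\beta_i$ for each of the two edges at that node. Hence

$$F_{\rm MB}(b)=\sum_i\sum_{a,a'}b_i(a,a')\ln\frac{b_i(a,a')}{f_i(a,a')}-\sum_i\sum_a\beta_i(a)\ln\bigl(\beta_i(a)g_i(a)\bigr).\tag{3}$$

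Terms with zero belief are $0$, and a positive belief on a zero weight gives $+\infty$. With $W_\Theta:=\exp(-F_{\rm MB})$, the definition in [6] reads

$$\operatorname{perm}_{\rm MB}(\Theta):=\max_{b\in\mathcal B}W_\Theta(b).$$

### B. Coordinates on the Local Marginal Polytope

Agreement of the marginals at $10$ says that $b_i(10,10)$ does not depend on $i$, and likewise for $01$. Agreement at $11$ says that $b_i(00,11)=b_{i+1}(11,00)$. Agreement at $00$ is then automatic. So the $b_i$ have the form shown in the table, and $\mathcal B$ is the set of nonnegative solutions of

$$x_i+t_i+t_{i-1}+p+q=1,\qquad i=1,2,3.\tag{4}$$

**Lemma 1.** *Let $s_i:=x_i+t_i$, and read every factor with exponent zero as $1$. Then*

$$W_\Theta(b)=c^{\,p}d^{\,q}\prod_i\left(\frac{\theta_{ii}s_i}{x_i}\right)^{x_i}\left(\frac{y_is_i}{t_i}\right)^{t_i}.\tag{5}$$

*Multiplying a row of $\Theta$ by $r>0$ multiplies $\operatorname{perm}_{\rm MB}(\Theta)$ by $r$.*

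*Proof.* The distribution $b_i$ has masses $x_i,t_i,t_{i-1},p,q$, and $\beta_{i-1}$ has masses $s_i,t_{i-1},p,q$. The entropy terms of the three common masses cancel in (3), leaving the factor $s_i^{s_i}x_i^{-x_i}t_i^{-t_i}$ in $W_\Theta(b)$. The weights $f_i$ and $g_i$ contribute $c^pd^q\prod_i\theta_{ii}^{x_i}y_i^{t_i}$. This gives (5).

Scaling row $i$ by $r$ scales $\theta_{ii},y_i,y_{i-1},c,d$ by $r$. Their exponents in (5) sum to $1$ by (4). ∎

## III. PROOF OF THE BOUNDS

We use the following fact twice. If $\varphi_1,\varphi_2,\varphi_3$ are continuous maps of a compact interval into itself, then the system $z_i=\varphi_i(z_{i+1})$, $i=1,2,3$, has a solution in that interval. Indeed, the intermediate value theorem gives a fixed point $z_1$ of $\varphi_1\circ\varphi_2\circ\varphi_3$, and this determines $z_3$ and $z_2$. The same holds with $i-1$ in place of $i+1$.

### A. Normalized Matrices

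Call a nonnegative $3\times 3$ matrix *normalized* if $\theta_{ii}+y_i=1$ for every $i$.

**Proposition 1.** *If $\Theta$ is normalized, then $cd\le1$ and*

$$\operatorname{perm}(\Theta)=1+c+d-cd,\qquad\operatorname{perm}_{\rm MB}(\Theta)=\max\{1,c,d\}.$$

*Proof.* Each $y_i$ lies in $[0,1]$, so $cd=y_1y_2y_3\le1$. The first formula follows from (2), since

$$\prod_i(1-y_i)+\sum_iy_i(1-y_{i+2})=1-y_1y_2y_3.$$

By AM–GM with weights $x_i/s_i$ and $t_i/s_i$, the $i$th term of the product in (5) is at most $(\theta_{ii}+y_i)^{s_i}=1$. (If $s_i=0$, that term is $1$.) As $p+q\le1$, we get

$$W_\Theta(b)\le c^{\,p}d^{\,q}\le\max\{1,c,d\}.$$

The points of $\mathcal B$ with $p=1$ and with $q=1$ give the values $c$ and $d$. To obtain the value $1$, solve

$$t_i=y_i(1-t_{i-1}),\qquad i=1,2,3,$$

in $[0,1]$, and put $x_i=\theta_{ii}(1-t_{i-1})$ and $p=q=0$. Then $s_i=1-t_{i-1}$, so (4) holds. Moreover $x_i=\theta_{ii}s_i$ and $t_i=y_is_i$, so every factor in (5) equals $1$. ∎

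### B. Proof of Theorem 1

*1) Normalized matrices:* The formulas of Proposition 1 are symmetric in $c$ and $d$, so assume $d\le c$. Then $d\le1$ and $M:=\operatorname{perm}_{\rm MB}(\Theta)=\max\{1,c\}$. The identity

$$\operatorname{perm}(\Theta)=(1-d)\cdot(1+c)+d\cdot2$$

exhibits the permanent as a weighted average of $1+c$ and $2$, both of which lie in $[1,2M]$. Also $\operatorname{perm}(\Theta)\ge c$ by (2). Thus $M\le\operatorname{perm}(\Theta)\le2M$.

*2) Positive matrices:* Let $R:=1/\min_i\theta_{ii}$. The map $z\mapsto1/(\theta_{ii}+y_iz)$ sends $[0,R]$ into $(0,R]$, so there are $r_1,r_2,r_3>0$ with

$$r_i=\frac1{\theta_{ii}+y_ir_{i+1}},\qquad\text{that is,}\qquad r_i\theta_{ii}+r_ir_{i+1}y_i=1.$$

Multiplying row $i$ by $r_i$ for each $i$ therefore gives a normalized matrix. By Lemma 1, this multiplies all three members of (1) by $r_1r_2r_3$. So (1) holds for $\Theta$.

*3) Zero entries:* Add $\varepsilon>0$ to every entry to obtain $\Theta_\varepsilon$. By (5), each $W_{\Theta_\varepsilon}$ is continuous on $\mathcal B$, and these functions decrease pointwise to $W_\Theta$ as $\varepsilon\downarrow0$. Their maxima therefore decrease to some $m\ge\sup W_\Theta$. The sets $\{b:W_{\Theta_\varepsilon}(b)\ge m\}$ are nonempty, compact, and nested, so they have a common point $b$, and there $W_\Theta(b)\ge m$. Hence $\operatorname{perm}_{\rm MB}(\Theta_\varepsilon)\to\operatorname{perm}_{\rm MB}(\Theta)$, and (1) passes to the limit.

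*4) Tightness:* For $0\le u\le1$, the matrix

$$\begin{pmatrix}1&1&0\\0&1&1\\u&0&1\end{pmatrix}$$

is normalized, with $c=u$ and $d=0$. By Proposition 1, its permanent is $1+u$ and its modified Bethe permanent is $1$. Thus $\eta_{\rm MB}$ takes every value in $[0,1/3]$, including both endpoints. ∎

## IV. FURTHER PROPERTIES FOR $n=3$

The following facts correspond to [6, Props. 1 and 2]. We continue to assume $\operatorname{perm}(\Theta)>0$.

*1) Convexity:* By (5),

$$F_{\rm MB}(b)=-p\ln c-q\ln d+\sum_i\left(x_i\ln\frac{x_i}{\theta_{ii}s_i}+t_i\ln\frac{t_i}{y_is_i}\right).$$

Since $u\ln(u/v)$ is jointly convex in $(u,v)$, the function $F_{\rm MB}:\mathcal B\to\mathbb R\cup\{+\infty\}$ is convex.

*2) The eigenvalue formula:* Let $A:=A^{(1)}A^{(2)}A^{(3)}$, where $A^{(i)}(a,a'):=f_i(a,a')g_i(a')$. Up to transposition, relabeling, and the choice of starting edge, this is the matrix used in [6]. In the order $00,11,10,01$,

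$$A=\operatorname{diag}(B,c,d),\qquad B=\prod_{i=1}^3\begin{pmatrix}\theta_{ii}&y_i\\1&0\end{pmatrix}.$$

The block $B$ has trace $T:=\operatorname{perm}(\Theta)-c-d\ge0$ and determinant $-cd$. Its eigenvalues are $\lambda_\pm=\tfrac12\bigl(T\pm\sqrt{T^2+4cd}\bigr)$, so the largest eigenvalue of $A$ is $\rho:=\max\{\lambda_+,c,d\}$.

For a normalized matrix, $T=1-cd$ and $\lambda_+=1$, so $\operatorname{perm}_{\rm MB}(\Theta)=\rho$ by Proposition 1. The number $\rho$ is continuous in $\Theta$ and is multiplied by $r$ when a row is. Steps 2 and 3 of Section III-B therefore extend this identity to all nonnegative $\Theta$.

*3) Convergence:* One round trip of an SPA message around the cycle applies $A$ or $A^{\mathsf T}$ and renormalizes. If $T>0$, then $|\lambda_-|<\lambda_+\le\rho$. If $T=0$ and $c\ne d$, then $|\lambda_\pm|=\sqrt{cd}<\rho$. In both cases $(A/\rho)^k$ converges to a nonzero nonnegative matrix. So the round-trip iteration converges, from every positive initial message, to an eigenvector for $\rho$.

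In the remaining case, $T=0$ and $c=d$, we have $A^2=c^2I$ and $-c$ is an eigenvalue. The undamped iteration then generically has period two, so the convergence statement has to exclude this case. The possibility of oscillation is noted in [6], where damping is suggested. Theorem 1 and the eigenvalue formula hold in this case too.
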